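# Computing the Core of an Exchange Economy with a Fixed Number of Traders

Claude

*Autonomous unpublished manuscript*

In a discussion paper of 1966 [1], Scarf extended Lemke's method to complementarity problems built from maxima of linear functions. He had the following problem in view.

There is a set $N=\{1,\dots,n\}$ of traders, $n\ge2$, and there are $m$ commodities. Trader $i$ owns a bundle $\omega^i\ge0$. His utility function $U_i$ on $\mathbb R^m_+$ is continuous, concave and nondecreasing, with $U_i(0)=0$. For each nonempty coalition $S$ let

$$V_S=\Big\{u\in\mathbb R^n:\ u_i\le U_i(x^i)\ (i\in S)\text{ for some }x^i\ge0\text{ with }\sum_{i\in S}x^i=\sum_{i\in S}\omega^i\Big\}.$$

The *core* consists of the vectors of $V_N$ which are interior to no $V_S$. A *core allocation* is an allocation whose utility vector is in the core. The core is never empty [2], and the problem is to find a point of it exactly when the utilities are piecewise linear.

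Scarf's method is finite, but it comes with no polynomial bound on the number of pivots. Like the other general methods, it rests on an argument of fixed point type. Locating fixed points from function values takes, in two or more dimensions, a number of evaluations exponential in the number of digits required [3]. Is this expense necessary for the core?

We shall show that it is not, provided that the number of traders is fixed and utility can be passed among them at a bounded rate of loss. We shall also show that the second proviso can be dropped for four traders, and that without it the problem is PPAD-complete for six.

Some notation is needed. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator of $S$, and $y(S)=\sum_{i\in S}y_i$. The coordinatewise product is $\mu*u$, and $|\cdot|$ without a subscript is the Euclidean norm. The number $B\ge1$ is a known bound on the utility any trader derives from the total endowment. An economy is *piecewise linear* if each $U_i$ is the minimum of an explicit list of nondecreasing affine functions and all data are rational. Its length in binary digits is then $L$. We place no restriction on the number of commodities or of pieces.

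**DEFINITION:** Let $K>n$ be an integer, and let $W$ be the set of vectors

$$v+\sum_i t_i\big(K^{-1}\mathbf 1-\mathbf 1_{\{i\}}\big),\qquad v\in V_N,\ t_i\ge0 .$$

The economy has *transfer ratio* $K$ if every $u\in W$ with $u_i\ge U_i(\omega^i)$ for all $i$ belongs to $V_N$.

In words, a trader who gives up one unit of utility can provide $1/K$ units to everyone. This is a quantitative form of the familiar assumption that the utility frontier has no level parts. We also allow $K=\infty$, in which case $W=V_N$ and nothing is assumed.

For an integer $\kappa\ge1$, either of the following conditions gives the transfer ratio $K=2n\kappa$.

1. All marginal utilities lie between $1$ and $\kappa$.
2. The utilities are homogeneous of degree one, and $U_i\le\kappa U_j$ for all $i,j$. Leontief utilities with coefficients between $1$ and $\kappa$ are an example.

In both cases a trader who shrinks his bundle proportionally until he has lost $d$ units of utility releases goods of which an $n$-th part is worth at least $d/(n\kappa)$ to anyone. Now let $u\ge0$ be bounded above by a vector of the displayed form, with $v$ the utility vector of an allocation, and put $T=\sum t_i$. Let trader $i$ give up $d_i=\min(t_i,v_i)$. Since $u_i\ge0$ we have $d_i\ge t_i-T/K$, so $\sum d_i\ge T/2$. If the released goods are shared equally, trader $i$ ends with at least $v_i-t_i+T/K\ge u_i$.

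The algorithms examine the economy through the *slacks*

$$\sigma_S(u)=\min\{t:u-t\mathbf 1\in V_S\}\quad(S\ne N),\qquad \sigma_N(u)=\min\{t:u-t\mathbf 1\in W\}.$$

Each slack is the value of a convex program, which is a linear program in the piecewise linear case.

**Theorem 1.** *For each $n$ there is a constant $c_n$ with the following property. Let an economy with $n$ traders have a known finite transfer ratio $K$, and put $E=\exp\big(c_n(\log K)^{n+1}\big)$.*

*(a) For $0<\epsilon\le1/2$, a vector within $\epsilon$, in every coordinate, of an exact core vector can be found with at most $E\log(B/\epsilon)$ evaluations of slacks.*

*(b) If the economy is piecewise linear, an exact rational core allocation can be found in time $E\cdot L^{O(1)}$. The exponent of $L$ is an absolute constant.*

**Theorem 2.** *Consider piecewise linear economies, with no assumption on the transfer ratio.*

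*(a) For $n\le4$ an exact core allocation can be found in polynomial time.*

*(b) For each fixed $n\ge6$, finding a core allocation is PPAD-complete. It remains so when all marginal utilities lie between $1$ and $2^L$.*

Here PPAD is Papadimitriou's class of search problems [4], for which the approximate form of Brouwer's theorem is complete. For fixed $n$, the time in Theorem 1(b) is polynomial when $K$ is bounded, and quasi-polynomial when $K$ is polynomial in $L$. Theorem 2(b) shows that, for $n\ge 6$, the factor $E$ cannot be replaced there by a polynomial in $\log K$ unless all of PPAD is solvable in polynomial time. The constants $c_n$ are very large, and the algorithm is not offered as a practical one. The case of five traders with unrestricted $K$ is left open.

The closest earlier results are these. Kintali, Poplawski, Rajaraman, Sundaram and Teng [5] proved PPAD-completeness for the core of explicitly listed balanced games. Martínez Mori and Toriello [6] proved that core membership is co-NP-complete in linear production games without side payments. In both papers the number of players grows with the input.

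Algorithms for competitive equilibria also yield core allocations, although exact equilibria of piecewise linear economies may be irrational and are FIXP-hard to compute in general [7]. Devanur and Kannan [8] find an equilibrium in polynomial time when the number of commodities is fixed, or when the number of traders is fixed and the utilities are additively separable. For a fixed number of traders with nonseparable utilities, Garg, Tao and Végh [9] find approximate equilibria in time polynomial in $1/\epsilon$. I know of no earlier bound polynomial in $\log(1/\epsilon)$ for the core in the setting of Theorem 1, and of no earlier hardness result for the core of an exchange economy with a fixed number of traders.

We turn to the algorithm of Theorem 1. Weights $\delta_S\ge0$ are *balanced* if $\sum\delta_S\mathbf 1_S=\mathbf 1$. Given balanced weights and a redistribution $(x^{i,S})_{i\in S}$ within each coalition, the bundles $\sum_{S\ni i}\delta_Sx^{i,S}$ form an allocation for $N$. Concavity therefore has two consequences. First, a vector lying in $V_S$ whenever $\delta_S>0$ lies in $V_N$. Second, the functions $h_S(\mu)=\max\{(\mu*u)(S):u\in V_S\}$, defined for $\mu\ge0$, satisfy

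$$\sum_S\delta_Sh_S(\mu)\le h_N(\mu).\tag{1}$$

Let $M=\{\mu:\mu(N)=1,\ \mu_i\ge1/K\text{ for all }i\}$. The cone added to $V_N$ in the definition of $W$ is the polar of $M$, and it contains the negative orthant. Hence $W$ is closed and convex, and

$$\sigma_N(u)=\max_{\mu\in M}\big(\mu\cdot u-h_N(\mu)\big).\tag{2}$$

Every slack is nondecreasing and satisfies $\sigma_S(u+t\mathbf 1)=\sigma_S(u)+t$, so it is $1$-Lipschitz in the maximum norm. For $\mu\in M$ and every $S$,

$$(\mu*u)(S)-h_S(\mu)\le\sigma_S(u)\qquad\text{whenever }\sigma_S(u)\ge0.\tag{3}$$

Finally, $u$ is in the core if

$$\sigma_N(u)=0\quad\text{and}\quad\sigma_S(u)\ge0\text{ for all }S.\tag{4}$$

Indeed such a $u$ is interior to no $V_S$. It lies in $W$ and has $u_i\ge U_i(\omega^i)$, so it lies in $V_N$.

For finite $K$ we fix the constants

$$\Delta=n\cdot n!,\qquad C=8n\Delta,\qquad Q=2^{n+2}CK,$$

$$p=2^n+\big(2C\lceil\log_2K\rceil\big)^n,\qquad \eta=Q^{-2p},\qquad\theta=2^{-n-2}\eta .$$

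**DEFINITION:** For $\tau>0$, a vector $u$ is *$\tau$-centered* if all its slacks are positive, $\sigma_N(u)\le2^{n+2}\tau$, and

$$\Big|\sum_{S\ni i}\frac{\tau}{\sigma_S(u)}-1\Big|\le\eta\qquad\text{for every trader }i.$$

The reciprocal slacks are borrowed from the central path of linear programming. Their effect is to make the nearly binding coalitions balanced, as in Kohlberg's criterion for the nucleolus [10]. An approximate fixed point of a general mapping may be far from every fixed point. The following statement shows that a centered vector cannot mislead us in this way.

**Step Lemma.** *If $u$ is $\tau$-centered, then some point $u''$ of the lattice $(\eta\theta\tau/16)\mathbb Z^n$ with $|u''-u|_\infty\le5\tau/\eta$ is $\theta\tau$-centered.*

The algorithm starts with $\tau_0=B/\eta$ and $u^0=2^{n-1}\tau_0\mathbf 1$. This vector is $\tau_0$-centered, because $-B\le\sigma_S(0)\le0$ and each trader belongs to $2^{n-1}$ coalitions. Put $\tau_k=\theta^k\tau_0$. Given a $\tau_k$-centered $u^k$, the algorithm inspects the lattice points named in the lemma and takes a $\tau_{k+1}$-centered one as $u^{k+1}$.

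There are at most $\eta^{-4n}$ points to inspect, however small $\tau_k$ has become. The logarithm of this number is $8np\log Q$, which is $O\big((\log K)^{n+1}\big)$ for fixed $n$. The vectors $u^k$ converge to a limit $u^*$ satisfying (4), and

$$|u^k-u^*|_\infty\le10\tau_k/\eta\le B\theta^{k-2}.$$

Theorem 1(a) therefore follows from the Step Lemma, which is proved in Section 1. Section 2 gives Theorem 1(b), and the remaining sections give Theorem 2.

## 1. The Details of a Step

We begin with a fact about incidence matrices.

**Lemma 1.** *Let $\mathcal T$ be a family of coalitions containing $N$. At least one of the following holds.*

*(i) There is an integer vector $y$ with $|y|_1\le\Delta$, $y(N)=0$, $y(S)\ge0$ for all $S\in\mathcal T$, and $y(T)\ge1$ for some $T\in\mathcal T$.*

*(ii) Whenever $|y(N)|\le b$ and $y(S)\ge-b$ for all $S\in\mathcal T$, there is a vector $y'$ with $|y'|_1\le\Delta b$ and $y'(S)=y(S)$ for all $S\in\mathcal T$.*

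Take a maximal independent set $J$ of columns of the matrix with rows $\mathbf 1_S$, $S\in\mathcal T$. For each $y$ there is exactly one $y'$ supported on $J$ with the same sums over $\mathcal T$.

The cone $\{z\in\mathbb R^J:z(N)=0,\ z(S)\ge0\ (S\in\mathcal T)\}$ is pointed. If it is not $\{0\}$, it has an extreme ray. By Cramer's rule this ray contains an integer vector with entries at most $n!$ in absolute value, which gives (i).

If the cone is $\{0\}$, the set $\{z\in\mathbb R^J:z(N)=y(N),\ z(S)\ge-b\ (S\in\mathcal T)\}$ is a polytope containing $y'$. By Cramer's rule its vertices have entries at most $n!\,b$ in absolute value. This gives (ii) and proves Lemma 1.

Now let $u$ be $\tau$-centered. Move the origin to $u$ and take $\tau$ as the unit of utility, changing the sets $V_S$, $W$ and the functions $h_S$ accordingly. Relations (1), (2) and (3) are preserved. For the rest of this section, then, $u=0$ and $\tau=1$.

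Let $P$ be the orthogonal projection onto $H=\{x:x(N)=0\}$, and let $\rho_k=Q^{2k}$ for $k=1,\dots,p$. If $\sigma_N(v)=0$, then $v=Pv-\sigma_N(Pv)\mathbf 1$. Since $0<\sigma_N(0)\le2^{n+2}\le\rho_k$, such a $v$ satisfies

$$|Pv|\le\rho_k\ \Longrightarrow\ |v|_\infty\le3\rho_k,\qquad\qquad |Pv|=\rho_k\ \Longrightarrow\ |\mu*v|_1\ge\rho_k/K\quad(\mu\in M).\tag{5}$$

Call the index $k$ *sharp* if there are $v$ and $\mu\in M$ with

$$\sigma_N(v)=0,\qquad|Pv|=\rho_k,\qquad\mu\cdot v=h_N(\mu),\qquad|\mu*v|_1\le C\,\mu\cdot v .$$

This says that the frontier of $W$ bends appreciably at distance $\rho_k$: a supporting hyperplane there misses the origin by a margin comparable to that distance. A convex set can do this only at a limited number of scales.

**Lemma 2.** *At most $(2C\lceil\log_2K\rceil)^n$ indices are sharp.*

Let $l<k$ be sharp, with witnesses $(v^l,\mu^l)$ and $(v^k,\mu^k)$. Put $g_l=\mu^l\cdot v^l$ and $g_k=\mu^k\cdot v^k$. By (5),

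$$g_k\ge\rho_k/(CK)\ge6\rho_l\ge2g_l .$$

Since $v^k\in W$, we have $\mu^l\cdot v^k\le h_N(\mu^l)=g_l$. Therefore

$$\frac{g_k}2\le(\mu^k-\mu^l)\cdot v^k\le|\mu^k*v^k|_1\max_i\Big|1-\frac{\mu^l_i}{\mu^k_i}\Big|\le Cg_k\max_i\Big|1-\frac{\mu^l_i}{\mu^k_i}\Big| .$$

So some ratio $\mu^l_i/\mu^k_i$ differs from $1$ by at least $1/(2C)$.

The segment $[1/K,1]$ is covered by $2C\lceil\log_2K\rceil$ intervals of the form $[a,a+a/(2C))$. We have just shown that the weight vectors of two sharp indices cannot lie in the same product of such intervals. This proves Lemma 2.

The proof of the Step Lemma has four parts.

**The choice of a scale.** The intervals $(\rho_k/Q,\,Q\rho_k]$ are disjoint, and there are $2^n-1$ slacks. By Lemma 2 and the definition of $p$, there is an index $k\le p$ which is not sharp and whose interval contains no $\sigma_S(0)$. Put

$$\rho=\rho_k\le1/\eta,\qquad b=\rho/Q,\qquad\mathcal T=\{S:\sigma_S(0)\le b\}.$$

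Then $N\in\mathcal T$, and $\sigma_S(0)>Q\rho$ for $S\notin\mathcal T$.

Alternative (i) of Lemma 1 is impossible for this family. For such a $y$, the fact that the origin is centered would give

$$\frac Q\rho-\frac{2^n\Delta}{Q\rho}\ \le\ \sum_S\frac{y(S)}{\sigma_S(0)}\ =\ \sum_iy_i\sum_{S\ni i}\frac1{\sigma_S(0)}\ \le\ \eta\Delta\ \le\ \frac\Delta\rho ,$$

contrary to the choice of $Q$. Hence (ii) holds.

**A local fixed point.** Let $D=\{x\in H:|x|\le\rho\}$. For $x\in D$ there is a unique $t$ such that $\sigma_S(x)+t>0$ for all $S\in\mathcal T$ and

$$\sum_{S\in\mathcal T}\frac{|S|\,\theta}{\sigma_S(x)+t}=n ,$$

because the left side decreases strictly from $\infty$ to $0$. This $t$ is continuous in $x$. Put

$$u(x)=x+t\mathbf 1,\qquad\delta_S(x)=\frac\theta{\sigma_S(u(x))},\qquad\varphi(x)=\sum_{S\in\mathcal T}\delta_S(x)\mathbf 1_S-\mathbf 1\ \in H .$$

To a pair $(x,\mu)\in D\times M$ assign all pairs $(x',\mu')\in D\times M$ such that

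$$x'\text{ maximizes }\sum_ix'_i\,\varphi_i(x)/\mu_i,\qquad\mu'\text{ maximizes }\mu'\cdot x-h_N(\mu').$$

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,\mu)$. At this point write

$$\varphi=\varphi(x),\qquad u'=u(x),\qquad s=\sigma_N(u')>0,\qquad v=u'-s\mathbf 1,\qquad g=h_N(\mu).$$

Then $\sigma_N(v)=0$ and $Pv=x$, and (2) gives $\mu\cdot v=g$.

Since $x$ maximizes a linear function over a ball, the projection of the vector $(\varphi_i/\mu_i)$ onto $H$ equals $cx$, where either $c=0$, or $c>0$ and $|x|=\rho$. Thus $\varphi_i/\mu_i=cv_i+c'$ for some constant $c'$. Multiplying by $\mu_i$ and summing gives $c'=-cg$. Hence

$$\varphi=cz,\qquad\text{where }z=\mu*v-g\mu .\tag{6}$$

**The use of concavity.** We next show that $\varphi$ is small even if $x$ is on the boundary of $D$. To do so we compare $\mu*u'$ with a core vector of the side payment game $S\mapsto h_S(\mu)$, a device which goes back to Shapley [11].

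By (1) and linear programming duality, as in the Bondareva–Shapley theorem, there is a vector $y$ with

$$y(N)=g,\qquad y(S)\ge h_S(\mu)\quad(S\in\mathcal T).$$

By (3) at the origin, $h_S(\mu)\ge-b$ for $S\in\mathcal T$, and in particular $g\ge-b$. By (ii) we may therefore assume that $|y|_1\le\Delta\max(|g|,b)$.

By (3) at $u'$, we have $(\mu*u'-y)(S)\le\sigma_S(u')$ for $S\in\mathcal T$. Multiply by $\delta_S(x)$ and add. Since $(\mu*v-y)(N)=0$, the result is

$$\varphi\cdot(\mu*v-y)+s\,(\mathbf 1+\varphi)\cdot\mu\ \le\ 2^n\theta .\tag{7}$$

We claim that the first term is at least $|\varphi|$. This is clear if $c=0$. If $c>0$, then $|Pv|=\rho$, and by (5) the number $a=|\mu*v|_1$ is at least $\rho/K\ge4n$. It follows that $b\le a/C$. Since $k$ is not sharp, $g<a/C$. So $|g|\le a/C$ and $|y|_1\le\Delta a/C$, and these give

$$|z|\ge\frac{a-|g|}n\ge\frac a{2n},\qquad|g\mu-y|\le\frac{(1+\Delta)a}C\le\frac a{4n}.$$

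By (6),

$$\varphi\cdot(\mu*v-y)=|\varphi|\,|z|+\varphi\cdot(g\mu-y)\ge|\varphi|\frac a{4n}\ge|\varphi| ,$$

as claimed.

Since $\mathbf 1+\varphi\ge0$, inequality (7) now yields first $|\varphi|\le2^n\theta=\eta/4$, and then $s\le2^{n+1}\theta$.

**The remaining coalitions.** By (5), $|u'|_\infty\le3\rho+s\le4\rho$. So for $S\notin\mathcal T$ we have $\sigma_S(u')\ge(Q-4)\rho\ge1$. The terms $\theta/\sigma_S(u')$ of these coalitions add up to at most $2^n\theta=\eta/4$. Counting all coalitions, we obtain

$$\Big|\sum_{S\ni i}\frac\theta{\sigma_S(u')}-1\Big|\le\frac\eta2\qquad\text{for every }i.$$

In particular every slack of $u'$ is at least $\theta/2$.

Let $u''$ be a lattice point within $\eta\theta/16$ of $u'$ in each coordinate. In passing to $u''$, each slack changes by at most the fraction $\eta/8$ of itself. Each of the sums above therefore changes by at most $\eta/2$. Also $\sigma_N(u'')\le2^{n+2}\theta$ and $|u''|_\infty\le5/\eta$. This completes the proof of the Step Lemma.

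## 2. The Passage to an Exact Solution

In this section the economy is piecewise linear and $K$ may be infinite. When $K$ is finite its digits are counted in $L$; this affects the bound of Theorem 1 only through $c_n$.

**Lemma 3.** *There is a polynomial $\pi$ with the following property. Given a rational $u$ with*

$$\sigma_N(u)\le2^{-\pi(L)}\quad\text{and}\quad\sigma_S(u)\ge-2^{-\pi(L)}\text{ for all }S,$$

*a core allocation can be found in time polynomial in $2^n$, $L$ and the length of $u$.*

The slack $\sigma_S(u)$ is the value of a linear program in which $u$ occurs only on the right-hand side. A basic optimal solution of the dual gives an affine function $\ell_S\le\sigma_S$ with $\ell_S(u)=\sigma_S(u)$. The length of its coefficients is bounded by a polynomial in $L$, whatever $u$ may be. Consider the linear program

$$\text{minimize }t\quad\text{subject to}\quad v-t\mathbf 1\in W,\qquad\ell_S(v)\ge-t\ \text{ for all }S,$$

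where the first condition is written out with the variables which define $W$.

Every feasible point has $t\ge\sigma_N(v)\ge\ell_N(v)\ge-t$, so the value is nonnegative. The choice $v=u$ shows that the value is at most $2^{-\pi(L)}$. The number of variables and the length of each constraint are polynomial in $L$. By Cramer's rule the value is thus a rational number whose length is bounded by a fixed polynomial in $L$. If $\pi$ exceeds that polynomial, the value is zero.

An optimal $v$ then satisfies (4). One more linear program finds an allocation with utilities at least $v$, and this is a core allocation. Lemma 3 is proved.

After $L^{O(1)}$ steps, the vector $u^k$ of our algorithm satisfies the hypothesis of Lemma 3. All the lattice points inspected have length at most $L^{O(1)}\log(1/\theta)$. Theorem 1(b) follows, after an increase in $c_n$.

Lemma 3 also gives the easier half of Theorem 2(b). From now on $K=\infty$.

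**Lemma 4.** *For fixed $n$, the problem of finding a core allocation is in PPAD.*

A proposed allocation can be checked with $2^n-1$ linear programs. We use the following standard fact [4, 12]. Suppose that a map of a cube into itself is computable in polynomial time and has a Lipschitz constant of polynomial length. Then finding a point which it moves by at most $\gamma$, with $\gamma$ given in binary, is in PPAD.

For $0<\gamma<1/4$ put

$$\delta_S(u)=\max(0,-\sigma_S(u))/\gamma,\qquad\Phi(u)=\sum_S\delta_S(u)\mathbf 1_S-\mathbf 1 .$$

Map $u\in[-1,B+1]^n$ to the point of this cube nearest to $u+\Phi(u)$. We have $\Phi_i>0$ when $u_i\le-1/2$, and $\Phi_i=-1$ when $u_i\ge B$. So a point which is moved by at most $\gamma$ has $|\Phi|_\infty\le\gamma$.

At such a point $\delta_S\le2$, and hence $\sigma_S(u)\ge-2\gamma$. Moreover $u\in V_S$ whenever $\delta_S>0$. The weights $\delta_S/(1+\gamma)$ can be made balanced by adding weight to singletons, and $h_S\ge0$. So (1) gives, for $\mu\in M$,

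$$(\mu*u)\cdot(\mathbf 1+\Phi)\le\sum_S\delta_Sh_S(\mu)\le(1+\gamma)h_N(\mu).$$

It follows that $\sigma_N(u)\le3\gamma B$. For a suitable $\gamma$ of polynomial length, Lemma 3 applies. This proves Lemma 4.

## 3. The Details of the Algorithm for Four Traders

We may assume $n=4$, by adding traders with no endowment and zero utility. The plan is to fix the utility $t$ of the fourth trader, to solve for the other three in a way that is continuous in $t$, and then to bisect on $t$.

Let $0<\gamma<1/4$. For $S\ne N$ put $r_S(u)=\sigma_S(u)+\gamma u(S)$. This function depends only on the coordinates in $S$, and it increases in each of them at a rate between $\gamma$ and $2$. Write $u=(x,t)$ with $x\in\mathbb R^3$. For $T\subset\{1,2,3\}$ with one or two members put

$$R_T=\min(r_T,\ r_{T\cup\{4\}}).$$

Fix $t$, and let $w_i$ be the value of $x_i$ for which $R_i=0$. The equations $R_{12}=R_{13}=0$ determine $x_2$ and $x_3$ as functions of $x_1$ which decrease at rates between $\gamma/2$ and $2/\gamma$. Along this curve $R_{23}$ decreases at a rate of at least $\gamma^2$. So the system $R_{12}=R_{13}=R_{23}=0$ has a unique solution $z$. We define $u(t)=(x,t)$ by three rules.

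RULE 1. Put $x_i=\max(z_i,w_i)$. All the $R_T$ are now nonnegative.

RULE 2. For $i=1,2,3$ in turn, lower $x_i$ as far as possible while keeping all the $R_T$ nonnegative.

RULE 3. If $r_{123}<0$, raise $x_1,x_2,x_3$ equally until $r_{123}=0$.

**Lemma 5.** *At $u(t)$ we have $r_S\ge0$ for every $S$ other than $\{4\}$ and $N$. There are weights on the coalitions with $r_S=0$ which give total weight $1$ to each of the traders $1,2,3$.*

The first statement follows from the rules. If Rule 3 moves the point, give weight $1$ to $\{1,2,3\}$. Otherwise it suffices to weight sets $T$ with $R_T=0$, since each such $T$ can be replaced by whichever of $T$ and $T\cup\{4\}$ attains the minimum. There are three cases.

If $z\ge w$, Rule 2 moves nothing, and we give the three pairs weight $1/2$.

If $z_k<w_k$ for exactly one $k$, Rule 2 again moves nothing. We give weight $1$ to $\{k\}$ and to the complementary pair.

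If $z_j<w_j$ and $z_k<w_k$ with $j\ne k$, then $x_j$ and $x_k$ remain at $w_j$ and $w_k$. After Rule 2 the third trader belongs to some $T$ with $R_T=0$. We give weight $1$ to $T$ and to the singletons outside it. This proves Lemma 5.

The vector $u(t)$ is obtained by a bounded number of operations. Each is a maximum, or the solution of a monotone equation whose rate is at least $\gamma^{O(1)}$ and whose Lipschitz constant is at most $\gamma^{-O(1)}$. Hence $u(t)$ is Lipschitz in $t$ with constant $\gamma^{-O(1)}$. The lower bound on the rates also allows each root to be located by bisection from approximate function values. The bisections are nested to bounded depth, so $u(t)$ can be computed in time polynomial in $L$, $\log(1/\gamma)$, the length of $t$ and the number of digits required.

Let $t_0=U_4(\omega^4)/(1+\gamma)$, the root of $r_4$. For $t\ge t_0$ all the $r_S(u(t))$ are nonnegative. The singletons then give $u(t)\ge0$, and therefore

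$$r_S(u(t))\ge\sigma_S(u(t))\ge u_i(t)-B\qquad(i\in S).$$

For any such $t$, Lemma 5 and an approximate evaluation let us compute weights $\delta(t)$ which give total weight $1$ to each of $1,2,3$ and are carried by coalitions with $r_S(u(t))\le\gamma$. Let $d(t)$ be the total weight they give to trader $4$. The last display shows that $d(B+1)=0$.

If $d(t_0)\le1$, we obtain balanced weights at $t_0$ by adding weight to $\{4\}$. Otherwise bisection finds $t,t'$ with $d(t)>1\ge d(t')$ and $|u(t)-u(t')|_\infty\le\gamma/2$. A convex combination of $\delta(t)$ and $\delta(t')$ is then balanced.

In both cases we have a vector $u\ge0$ such that $r_S(u)\ge0$ for all $S\ne N$, and $\sigma_S(u)\le r_S(u)\le2\gamma$ on the support of some balanced weights. Hence $u-2\gamma\mathbf 1\in V_N$. This gives $u_i\le2B$, and so $\sigma_S(u)\ge-6\gamma B$ for $S\ne N$.

The vector $u-\sigma_N(u)\mathbf 1$ thus has $\sigma_N=0$ and all slacks at least $-8\gamma B$. For a suitable $\gamma$ of polynomial length, Lemma 3 applies to a rational approximation of it. This proves Theorem 2(a).

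## 4. The Construction of an Economy From a List of Activities

For the hardness proof it is convenient to describe what coalitions can do without mentioning commodities.

A *list of activities* assigns each trader an idle payoff $b_i$. Each activity $a$ has a coalition $S_a$ with at least two members and a set $\Pi_a$ of payoff vectors for them. The set $\Pi_a$ is given as an affine image of a nonempty polytope with explicit rational inequalities.

A *plan* chooses vectors $\pi^a\in\Pi_a$ and levels $w_a\ge0$, such that the levels of each trader's activities add up to at most $1$. It pays trader $i$

$$u_i=b_i+\sum_{a:\,i\in S_a}w_a(\pi^a_i-b_i).$$

The plan is *$\xi$-stable* if there are no $a$ and $\pi\in\Pi_a$ with $\pi_i>u_i+\xi$ for all $i\in S_a$.

Billera and Bixby [13] showed that totally balanced polyhedral games arise from markets. We need a construction whose size is polynomial even when the sets $\Pi_a$ have exponentially many vertices.

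**Lemma 6.** *Given a list of activities and a rational $\xi>0$, one can construct in polynomial time a piecewise linear economy with the same traders and with strictly positive marginal utilities, such that any core allocation yields a $\xi$-stable plan in polynomial time.*

We may assume that each polytope lies in a unit cube. Describe a plan by the vector $y$ which lists the levels $w_a$ and the coordinates of $w_az^a$, where $z^a$ is the point chosen in the polytope of $a$. The plans then form a polytope $Y$ in a unit cube, with $0\in Y$.

Say that a variable *belongs to* the members of its activity. Each inequality $\ell(y)\ge0$ defining $Y$ involves only variables belonging to some one trader. The payoff $u_i(y)$ is an affine function of the variables belonging to $i$.

Arrange each $S_a$ in a cycle. For each variable $e$ of activity $a$ and each $i\in S_a$, create a commodity $(e,i)$. There is one unit of it, owned by $i$. From a bundle $x$, trader $i$ takes two *readings* of $e$:

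$$\text{the upper reading }x_{(e,i^-)},\qquad\text{the lower reading }1-x_{(e,i)},$$

where $i^-$ is his predecessor in the cycle.

If $\ell$ is an affine function of the variables belonging to $i$, define $\ell[i](x)$ by substituting the upper reading where the coefficient is positive and the lower reading where it is negative. This is a nondecreasing affine function of $x$.

The *tests* of trader $i$ are of two kinds. For each of his variables there is the upper reading minus the lower reading. For each inequality $\ell\ge0$ of $Y$ involving only his variables there is $\ell[i](x)$. With $m$ the number of commodities and $Z$ a large number, put

$$U_i(x)=u_i[i](x)+Z\min(0,\text{ the tests of }i)+\frac\xi{2m}|x|_1 .$$

This is the minimum of polynomially many affine functions with positive slopes. We omit the additive constant which makes $U_i(0)=0$, since it does not affect the core allocations.

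At the endowment all readings are zero and all tests are nonnegative, so $U_i(\omega^i)\ge b_i$.

The coalition $S_a$ can secure any $\pi\in\Pi_a$. To see this, take the plan $y$ which runs only activity $a$, at level $1$, with payoff $\pi$. For each variable $e$ of $a$, let each member $i$ pass $y_e$ units of $(e,i)$ to his successor. All the members' readings then agree with $y$, so that $U_i\ge\pi_i$.

Now let $(x^i)$ be a core allocation. Then $U_i(x^i)\ge b_i$. Let $\Gamma>0$ bound $u_i[i](x)+\xi-b_i$ on the unit cube, for all $i$. Every test is then at least $-\nu$, where $\nu=\Gamma/Z$.

Since there is only one unit of $(e,i)$, the upper reading of $i$'s successor is at most the lower reading of $i$. This in turn is at most the upper reading of $i$ plus $\nu$. Going around the cycle, we see that any two readings of $e$ differ by at most $n\nu$. Choose one reading of each variable, to form a vector $y'$.

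Let $L_0$ be the length of the list of activities. The vector $y'$ violates each inequality of $Y$ by at most $2^{\mathrm{poly}(L_0)}\nu$. By Hoffman's error bound [14], with the constant estimated by Cramer's rule, there is a plan $y\in Y$ within $2^{\mathrm{poly}(L_0)}\nu$ of $y'$. Linear programming finds one. For a sufficiently large $Z$ of polynomial length we then have

$$U_i(x^i)\le u_i[i](x^i)+\xi/2\le u_i(y)+\xi\qquad\text{for all }i.$$

If $y$ were not $\xi$-stable, some $S_a$ would block the allocation. This proves Lemma 6.

Multiplying the utilities by $2m/\xi$ puts every marginal utility between $1$ and $2^L$, as Theorem 2(b) requires.

## 5. The Details of the Reduction for Six Traders

By a *circuit* we mean a circuit with rational constants whose gates are addition, maximum, and multiplication by a rational constant. Mehta [15, Theorem 14] proved that it is PPAD-hard to find a fixed point of a map $f^0:[0,1]^2\to[0,1]^2$ given by a circuit.

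We put this problem in a symmetric form. Let

$$X=\{s\in\mathbb R^3:\ s_1+s_2+s_3=0,\ |s_j|\le4\},$$

and note that $|s|^2\le32$ on $X$. For $s\in X$, truncate $(8s_1,8s_2)$ to the unit square, apply $f^0$, and divide by $8$. Call the result $(f_1,f_2)$, and put $f_3=-f_1-f_2$ and $F_j(s)=s_j-f_j(s)$. Then

$$F_1+F_2+F_3=0,\qquad|F_j(s)-s_j|\le1/4,\tag{8}$$

and a common zero of the $F_j$ gives a fixed point of $f^0$.

It is enough to find $s\in X$ with $\max_j|F_j(s)|\le\epsilon$, for a suitable $\epsilon<1/2$ of polynomial length. For given such an $s$, record which argument prevails at each maximum gate. On the polytope where the same arguments prevail, the $F_j$ are affine. The minimum of $\max_j|F_j|$ there is the value of a linear program of polynomial length, independent of $\epsilon$. As in Lemma 3, it must be zero.

The next lemma builds the $F_j$ into three polytopes. It uses the usual decomposition of a circuit into a difference of convex functions. It also uses Yarotsky's approximation of the square [16], in the linear programming form studied by Beach, Hildebrand and Huchette [17].

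**Lemma 7.** *There are a convex function $G$ on $X$ and a number $\Lambda\ge1$, computable in polynomial time, with the following properties. The number $\Lambda$ bounds $|G|$, the $|F_j|$, and the Lipschitz constants of the $F_j$ on $X$. Given rationals $0<\alpha\le1/(8\Lambda)$ and $0<\xi\le1/4$, put*

$$q(s)=|s|^2/128+\alpha G(s).$$

*Then one can write down in polynomial time three polytopes with projections $A_1,A_2,A_3\subset X\times\mathbb R$ such that*

*(i) if $(s,e)\in A_j$, then $e\le\alpha F_j(s)-q(s)$;*

*(ii) for every $s\in X$, the point $\big(s,\ \alpha F_j(s)-q(s)-\xi\big)$ is in $A_j$.*

Call a circuit *convex* if its inputs are affine functions of $s$ and it multiplies only by nonnegative constants. If we replace each gate equation of such a circuit by "output $\ge$ value of the gate," we obtain linear inequalities whose projection is the epigraph of the function computed.

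Every gate of an arbitrary circuit computes a difference $p^+-p^-$ of two gates in a convex circuit of proportional size. This is clear for sums and multiples. For maxima it follows from

$$\max(p^+-p^-,\ r^+-r^-)=\max(p^++r^-,\ r^++p^-)-(p^-+r^-).$$

Write $F_j=p_j^+-p_j^-$ in this way, and let $G=p_1^++p_2^++p_3^+$. Then $G$ and each $G-F_j$ are computed by convex circuits. A bound $\Lambda$ of polynomial length is found gate by gate.

To approximate the square of $x\in[0,1]$, introduce variables $g_0=x,\ g_1,\dots,g_d$ with

$$0\le g_k\le\min(2g_{k-1},\,2-2g_{k-1}).$$

Let $\psi(g)=g(1-g)$. When $g_k$ is as large as allowed, $4\psi(g_{k-1})=g_k+\psi(g_k)$. The right side increases with $g_k$ on $[0,1]$, so in general $4\psi(g_{k-1})\ge g_k+\psi(g_k)$. It follows that

$$x-\sum_{k=1}^d4^{-k}g_k\ \ge\ x^2+4^{-d}\psi(g_d),$$

with equality when every $g_k$ is as large as allowed. The minimum of the left side therefore lies between $x^2$ and $x^2+4^{-d}$.

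Apply this to $x=(s_j+4)/8$ for $j=1,2,3$, with $d=O(\log(1/\xi))$. We obtain a function $\hat q$ with $|s|^2\le\hat q(s)\le|s|^2+\xi$ on $X$, whose epigraph is the projection of a polyhedron of polynomial size. Let

$$A_j=\big\{(s,e):\ s\in X,\ -1\le e\le-\hat q(s)/128-\alpha(G-F_j)(s)\big\}.$$

The auxiliary variables may be confined to intervals containing their true values on $X$, so $A_j$ is the projection of a polytope. Properties (i) and (ii) follow from the bounds on $\hat q$, $\alpha$ and $\xi$. This proves Lemma 7.

We now take

$$\alpha=\frac\epsilon{6400\Lambda^2},\qquad\beta=\frac{\alpha\epsilon}{10^4},\qquad\xi=\frac\beta{100}.$$

There are six traders. Traders $1,2,3$ have idle payoff $-5$, and traders $1',2',3'$ have idle payoff $0$. When $n>6$ the other traders take part in no activity. There are seven activities, with $j$ running over $1,2,3$.

| Activity | Coalition | Payoffs | Level |
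|---|---|---|---|
| $\mathrm I_j$ | $\{1,2,3,j'\}$ | $s_i+e$ to $i=1,2,3$, where $(s,e)\in A_j$; $\ 1$ to $j'$ | $w_j$ |
| $\mathrm{II}$ | $\{1',2',3'\}$ | $1-\beta$ to each member | $x$ |
| $\mathrm{III}_j$ | $\{j,j'\}$ | $1$ to $j$; $\ 3/4$ to $j'$ | $y_j$ |

The utilities of the unprimed traders encode a point $s$. These traders have a very slight preference for a partner $j'$ with the largest $F_j(s)$. A primed trader who is passed over loses a constant amount of utility, and he can then block through his activity $\mathrm{III}$. Stability therefore forces the three numbers $F_j(s)$ to be nearly equal.

**Lemma 8.** *From a $\xi$-stable plan one can compute in polynomial time a point $s\in X$ with $\max_j|F_j(s)|\le\epsilon$.*

Let $(s^j,e_j)\in A_j$ be the point used in $\mathrm I_j$, and let $w_0=1-w_1-w_2-w_3$. The levels satisfy $y_j\le w_0$ and $w_j+x+y_j\le1$. The payoffs are

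$$u_i=\sum_{j=1}^3w_j(s^j_i+e_j)-5w_0+6y_i,\qquad u_{j'}=w_j+(1-\beta)x+\tfrac34y_j .$$

Stability against $\mathrm{II}$ gives an index $l$ with $u_{l'}\ge1-\beta-\xi$. Since $u_{l'}\le1-y_l/4$, we have $y_l\le8\beta$. Let $\tilde u$ be the vector $(u_1,u_2,u_3)$ with the term $6y_l$ deleted, so that

$$0\le u_i-\tilde u_i\le48\beta .$$

The terms of $\tilde u$ which do not come from the activities $\mathrm I_j$ form a vector $w_0r$, where $r\in[-5,1]^3$ and $r_l=-5$. Such an $r$ can be written as $s^0+e_0\mathbf 1$ with $s^0\in X$ and $e_0\le-1$. Hence

$$\tilde u=s+e\mathbf 1,\qquad s=\sum_{j=0}^3w_js^j\in X,\qquad e=\sum_{j=0}^3w_je_j .$$

We shall show that this $s$ is the required point. Let $F^*=\max_jF_j(s)$, which is nonnegative by (8).

Since $G$ is convex,

$$q(s)\le\sum_{j=0}^3w_j\Big(q(s^j)-\frac{|s^j-s|^2}{128}\Big).$$

We have $e_0+q(s^0)\le-1/2$, because $q\le1/2$ on $X$. For $j\ge1$, Lemma 7(i) gives

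$$e_j+q(s^j)-\frac{|s^j-s|^2}{128}\le\alpha F_j(s)+\alpha\Lambda|s^j-s|-\frac{|s^j-s|^2}{128}\le\alpha F_j(s)+32\alpha^2\Lambda^2 .$$

Since $32\alpha^2\Lambda^2=\alpha\epsilon/200$, these inequalities combine to

$$e+q(s)\ \le\ \alpha F^*+\frac{\alpha\epsilon}{200}-\Big[\frac{w_0}2+\alpha\sum_{j=1}^3w_j\big(F^*-F_j(s)\big)\Big].\tag{9}$$

Now let $j$ be an index with $F_j(s)=F^*$, and let $k$ be an index for which $F_k(s)$ is smallest. Suppose that $F_k(s)<F^*-\epsilon$. We first show that

$$w_0\le\tfrac1{100}\qquad\text{and}\qquad w_k\le\tfrac1{100}.\tag{10}$$

Apply stability to $\mathrm I_j$, with the point given by Lemma 7(ii) for this same $s$. Some member of $\{1,2,3,j'\}$ gains at most $\xi$.

If that member is $j'$, then $1-\xi\le u_{j'}\le1-\beta(1-w_j)$. So $1-w_j\le1/100$, and (10) holds.

If it is an unprimed trader $i$, then

$$s_i+\alpha F^*-q(s)-\xi\le u_i+\xi\le s_i+e+48\beta+\xi .$$

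So $e+q(s)\ge\alpha F^*-50\beta=\alpha F^*-\alpha\epsilon/200$. The bracket in (9) is therefore at most $\alpha\epsilon/100$, and (10) holds again.

By (10), one of $w_1,w_2,w_3$ is at least $0.49$. Hence $x\le0.51$, and

$$u_{k'}\le w_k+x+w_0\le0.53 .$$

Trader $k'$ would thus gain more than $\xi$ in $\mathrm{III}_k$, and stability requires $u_k\ge1-\xi$. Each of $e_0,\dots,e_3$ is at most $2\alpha\Lambda$, so

$$s_k=\tilde u_k-e\ge1-\xi-48\beta-2\alpha\Lambda>\tfrac12 .$$

By (8) this gives $F_k(s)>0$. But $F_k(s)$ is the smallest of three numbers whose sum is zero, and we have a contradiction.

The three numbers $F_j(s)$ therefore differ by at most $\epsilon$. Since their sum is zero, each is at most $\epsilon$ in absolute value. This proves Lemma 8.

Lemmas 6, 7 and 8 reduce Mehta's problem, in polynomial time, to that of finding a core allocation with $n$ traders, for any fixed $n\ge6$. Together with Lemma 4, this completes the proof of Theorem 2.
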